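# The Precision and Sample Complexity of Recovering Sparse Ranking Distributions from First-Order Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse distribution over rankings is a standard nonparametric model of preferences. Jagabathula and Shah showed that a mixture of $K\le(1-\varepsilon)n\ln n$ random rankings of $n$ items can be recovered from its exact first-order marginals. We determine what is possible when the marginals are noisy, are estimated from samples, or come from bounded integer weights. For every $K$ up to a constant fraction of $n^2$, the sample complexity of exact recovery is $n^{\Theta(\Lambda)}$, where
$$\Lambda=\frac Kn+\frac{\ln n}{\ln\left(2+\frac{n\ln n}{K}\right)}.$$
The sample complexity of recovering 99% of the positions is $n^{\Theta(1+K/n)}$. The same exponents govern the tolerable noise and the required range of integer weights. In particular, the converse of Jagabathula and Shah is tight up to a constant factor from $K=n\ln n$ to $K=\Theta(n^2)$, and it is not tight at $K=\Theta(n)$.

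## 1 Introduction

### 1.1 Distributions over Rankings

A ranking of $n$ items is a permutation $\sigma$ of $[n]=\{1,\dots,n\}$, where $\sigma(i)$ is the position of item $i$. A population with $K$ types of preference is described by rankings $\sigma_1,\dots,\sigma_K$ and positive weights $p_1,\dots,p_K$. Such models are used in rank aggregation, choice prediction and multi-object tracking [1, 2].

### 1.2 First-Order Marginals

We call a pair $u=(i,y)\in[n]^2$ a *cell*, and we identify $\sigma$ with its set of cells $\{(i,\sigma(i)):i\in[n]\}$. The *members* of a cell $u$ form the set $I_u=\{k:u\in\sigma_k\}$, and $|I_u|$ is its *load*. The *first-order marginals* are the $n\times n$ table
$$M(u)=\sum_{k\in I_u}p_k .$$

**Example 1.1.** Take $\sigma_1=(1,2,3,4)$, $\sigma_2=(1,3,4,2)$ and $\sigma_3=(2,3,1,4)$, with weights $2$, $3$ and $7$. Then
$$M=\begin{pmatrix}5&7&0&0\\0&2&10&0\\7&0&2&3\\0&3&0&9\end{pmatrix}.$$
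The cells $(1,1)$, $(2,3)$ and $(4,4)$ have load 2.

### 1.3 Problem Formulation

We use the random model of [1]. The rankings are independent and uniform. The weights are independent of one another and of the rankings. We consider three kinds of data, each with an integer parameter $\rho\ge1$ called the *resolution*.

- **(N) Noisy marginals.** The weights are uniform on $[p_0,1]$, where $p_0\in(0,1)$ is fixed. An adversary supplies a table $\hat M$ with $\|\hat M-M\|_\infty\le1/\rho$.
- **(I) Integer weights.** The weights are uniform on $\{1,\dots,\rho\}$, and $M$ is given exactly.
- **(S) Samples.** The weights are as in (N). The data are $\rho$ independent pairs $(i,\sigma_k(i))$, where $i$ is uniform and the unobserved index $k$ is drawn with probability proportional to $p_k$.

A learner knows $n$ and $K$ and outputs $K$ rankings $\hat\sigma_k$. It achieves *$\beta$-recovery* if, after reordering, $\sum_k|\hat\sigma_k\cap\sigma_k|\ge\beta nK$. The case $\beta=1$ is *exact recovery*. The problem is to find the least resolution at which recovery succeeds with probability tending to one.

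Permutation matrices span a space of dimension $(n-1)^2+1$. For larger $K$, even exact marginals do not determine real weights. The range of interest is therefore $K=O(n^2)$.

### 1.4 Previous Work

Jagabathula and Shah [1, Questions Three and Four] asked how large $K$ can be, and at what point every algorithm must fail. They proved recovery from exact first-order marginals for $K\le(1-\varepsilon)n\ln n$. Their proof needs each ranking to own a cell of load one. It also needs the weights to satisfy no integer relation with coefficients in $[-K,K]$. By the pigeonhole principle, the latter condition requires $\rho\ge K^{\Omega(K)}$ in model (I). In the other direction, they used Fano's inequality to show that recovery in model (I) requires $K=O(n\ln(n\rho)/\ln n)$. These two results leave a wide gap, both in $K$ and in $\rho$.

Noisy first-order marginals were studied by Farias, Jagabathula and Shah [3]. Under the load-one condition, their algorithm finds a sparse model that approximately fits the data in time $\exp(\Theta(K\ln n))$. It is not guaranteed to find the true rankings. Mixtures of arbitrary rankings are learned in [4, 5] from richer data, in which each observation carries joint information about one ranking.

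The entries of $M$ are subset sums of unknown weights. In cryptography this is the hidden subset sum problem. The polynomial-time lattice step used there takes a number of bits roughly quadratic in $K$ [6, 7]. In source separation, identifiability from such sums has been studied under a separability condition [8].

Fok, Wong and Ching [9] decompose a stochastic matrix into deterministic ones by greedily removing values that occur in many columns. Their lower bounds use the fact that each column partitions the set of components [9, Lemma 4.3]. We use the frequency criterion in Section 2 and the partition property in Section 4.

### 1.5 Our Contributions

This paper has three main results.

First, we show that exact recovery is possible at resolution $n^{O(\Lambda)}$ for all $K\le c_0n^2$, where $c_0>0$ is an absolute constant (Theorem 3.6). This includes the range in which no cell has load one. A direct union bound fails in that range, because the competing rankings carry far more bits than the weights do. We show that each wrong fit forces linear relations on the weights, and that these relations have a short description.

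Second, we prove matching lower bounds (Theorems 4.2 and 5.1). When $K$ is close to $n$, the obstruction is a small set of unusually crowded cells, which a global count does not detect. Consequently, polynomially many samples give exact recovery if and only if $K\le n^{1-\Omega(1)}$, and they give $0.99$-recovery if and only if $K=O(n)$.

Third, for $K\le(1-\varepsilon)n\ln n$ we give an algorithm whose running time is polynomial in the optimal sample size (Theorem 2.2). For larger $K$ our estimator uses exhaustive search, and we make no claim about its efficiency.

| Number of rankings | Exact recovery | $0.99$-recovery |
|---|---|---|
| $K=n^{1-\gamma}$, fixed $\gamma\in(0,1)$ | $n^{\Theta(1/\gamma)}$ | $n^{\Theta(1)}$ |
| $K=\Theta(n)$ | $n^{\Theta(\ln n/\ln\ln n)}$ | $n^{\Theta(1)}$ |
| $n\ln n\le K\le c_0n^2$ | $n^{\Theta(K/n)}$ | $n^{\Theta(K/n)}$ |

*Table 1: The sample complexity given by Theorem 5.1.*

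### 1.6 Organization

Sections 2 and 3 present two algorithms and their upper bound theorems. Section 4 contains the lower bounds. Section 5 combines these results for the three kinds of data, and Section 6 concludes. Appendix A proves two properties of random rankings.

### 1.7 Notations and Terminologies

Throughout, $n$ is sufficiently large and $1\le K\le c_0n^2$, where $c_0\le 1/4000$ is fixed in Appendix A. "With high probability" means with probability $1-o(1)$ as $n\to\infty$. We put
$$\mu=\frac Kn,\qquad x=\frac{\ln n}{\mu},\qquad \lambda=\frac{\ln n}{\ln(2+x)},\qquad \Lambda=\mu+\lambda,\qquad L=\lceil10\Lambda\rceil .$$
Since $\lambda\ge1/2$, we have $L\le12\Lambda$.

Let $a(\sigma)\in\{0,1\}^{n^2}$ be the indicator vector of $\sigma$, and let $\bar a(\sigma)=a(\sigma)-\frac1n\mathbf 1$. The matrices $X$ and $\bar X$ have columns $a(\sigma_k)$ and $\bar a(\sigma_k)$. Thus $M=Xp$ and
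$$X^\top X=\bar X^\top\bar X+\mathbf 1\mathbf 1^\top .\tag{1}$$
For a matrix $B$, we write $B_R$ for the rows indexed by $R$, $s_r(B)$ for the $r$-th largest singular value, and $\mathrm{nnz}(B)$ for the number of nonzero entries. Unmarked norms are Euclidean or spectral. We write $p(I)=\sum_{k\in I}p_k$.

Both upper bounds use the following assumption.

**Assumption $H(\delta)$.** The weights lie in $(0,1]$, and each of them falls in any closed interval of length $\delta$ with probability at most $n\delta$. The input satisfies $\|\hat M-\kappa M\|_\infty\le\delta$ for some unknown $\kappa\ge1$. Both $\hat M$ and $\kappa$ may depend on the rankings and the weights.

## 2 The Frequent Entry Algorithm and its Upper Bound Theorem

We begin with a fact that is used throughout.

**Lemma 2.1.** *With high probability, every cell has load at most $L$, and $|\sigma_k\cap\sigma_l|\le\ln n$ for all $k\ne l$.*

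**Proof:** A given load is at least $L$ with probability at most $(e\mu/L)^L$. Since $\ln y\le\sqrt y$,
$$\frac{L}{e\mu}\ge\frac{10}{e}\Big(1+\frac{x}{\ln(2+x)}\Big)\ge\sqrt{2+x}.$$
The probability is therefore at most $(2+x)^{-5\lambda}=n^{-5}$. Also, $\Pr(|\sigma_k\cap\sigma_l|\ge t)\le1/t!$, which is $n^{-\omega(1)}$ for $t\ge\ln n$. Union bounds finish the proof. ∎

### 2.1 The Frequent Entry Algorithm

**Algorithm 1: The Frequent Entry Algorithm (FEA)**

*Input:* $\hat M$, a tolerance $\delta$, and an integer $j\ge1$. *Output:* a list of rankings with weights.

1. Discard the entries of absolute value at most $\delta$. Sort the others, and cut the sorted list into groups at every gap larger than $2\delta$.
2. From each group with more than $\ln n$ entries, pick one value. Call these values $w_1,\dots,w_{K'}$.
3. For each cell $u$, look for $J\subseteq[K']$ with $|J|\le j$ and $|\hat M(u)-w(J)|\le(j+1)\delta$. If there is such a set, put $u$ into $\hat\sigma_k$ for every $k\in J$.
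4. Complete each $\hat\sigma_k$ arbitrarily to a ranking, and output the pairs $(\hat\sigma_k,w_k)$.

The running time is $n^{O(1)}(K'+1)^j$. Decoding cells as subset sums also appears in the algorithm of [1]. Here the weights are found first, and only small subsets are examined.

### 2.2 Numerical Demonstration of FEA

Run FEA on the table of Example 1.1 with $\delta=0$ and $j=2$. The values $2$, $3$ and $7$ occur twice each, while $5$, $9$ and $10$ occur once each. Since $1<\ln4<2$, Step 2 selects $2$, $3$ and $7$. Step 3 assigns each occurrence of these values to its ranking, and finds $5=2+3$, $9=2+7$ and $10=3+7$. The ranking of weight 2 thus receives the cells $(1,1),(2,2),(3,3),(4,4)$, which form $\sigma_1$. The other two rankings are recovered in the same way.

### 2.3 An Upper Bound Theorem for FEA

**Theorem 2.2.** *Fix $\varepsilon\in(0,1)$. Let $K\le(1-\varepsilon)n\ln n$ and $1\le j\le\sqrt n$, and assume $H(\delta)$ with $\delta\le n^{-6}(K+1)^{-j}$. With high probability, FEA outputs $K$ rankings which, after reordering, satisfy the following: $\hat\sigma_k$ contains every cell of $\sigma_k$ whose load is at most $j$. In particular, $j=L$ gives exact recovery.*

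**Proof:** We first show that each ranking has many cells of load one. Fix $\sigma_k$, and reveal the other rankings one item at a time. For $i\le\varepsilon n/2$, each of them equals $\sigma_k(i)$ at item $i$ with conditional probability at most $1/((1-\varepsilon/2)n)$, independently of the others. So the cell $(i,\sigma_k(i))$ has load one with conditional probability at least
$$\Big(1-\frac1{(1-\varepsilon/2)n}\Big)^K\ge n^{-1+\varepsilon/2}.$$
The number of such cells dominates a binomial variable with mean $\Omega(n^{\varepsilon/2})$. By the Chernoff bound, with high probability it exceeds $\ln n$ for every $k$.

Now fix the rankings. Let $\mathcal I$ consist of all the sets $I_u$ and all subsets of $[K]$ of size at most $j$. There are at most $2n^4(K+1)^j$ pairs $(u,J)$ with $J\in\mathcal I$ and $J\ne I_u$. For each pair, condition on all weights except one in the symmetric difference. This gives
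$$\Pr\big(|p(I_u)-p(J)|\le4(j+1)\delta\big)\le8(j+1)n\delta .$$
With high probability none of these events occurs.

Step 1 then discards exactly the empty cells, and groups the other cells by their member sets. By Lemma 2.1, a member set of size at least two occurs at most $\ln n$ times. So Step 2 selects exactly the $K$ singletons, and after reordering $|w_k-\kappa p_k|\le\delta$.

If $|I_u|\le j$, then $J=I_u$ passes the test in Step 3. Conversely, any $J$ that passes satisfies $|p(I_u)-p(J)|\le2(j+1)\delta$, and hence equals $I_u$. The last claim follows from Lemma 2.1, since $L=O(\ln n)$ in this range. ∎

## 3 The Regular Sparsest Fit Algorithm and its Upper Bound Theorem

When $K$ is much larger than $n\ln n$, the weights no longer appear as entries of $M$. This section treats every $K\le c_0n^2$.

### 3.1 The Regular Sparsest Fit Algorithm

Let $\tau_1,\dots,\tau_{K'}$ be rankings, and let $Y$ and $\bar Y$ have columns $a(\tau_l)$ and $\bar a(\tau_l)$. We call the family *regular* if

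- every cell lies in at most $L$ of its rankings, and
- all eigenvalues of $\bar Y^\top\bar Y$ lie in $[0.8n,1.2n]$.

The second condition gives $\|a(\tau_l)-a(\tau_{l'})\|^2\ge1.6n$ for $l\ne l'$. So two rankings of a regular family differ on at least $0.8n$ items.

**Algorithm 2: The Regular Sparsest Fit Algorithm (RSF)**

*Input:* $\hat M$, $\delta$ and $L$. *Output:* a list of rankings with weights.

1. Set $K'\gets1$.
2. Search for a regular family of $K'$ rankings and a vector $w\in\mathbb R^{K'}$ with $\|Yw-\hat M\|_\infty\le\delta$.
3. If one is found, output it. Otherwise increase $K'$ by one and return to Step 2.

### 3.2 The Span of the True Rankings

A *partial ranking* is a subset of the cells of a ranking. The next lemma is proved in Appendix A.

**Lemma 3.1.** *With high probability, the family $\sigma_1,\dots,\sigma_K$ is regular, and every partial ranking $S$ satisfies*
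$$\sum_k|S\cap\sigma_k|^2\le|S|\Big(\max_k|S\cap\sigma_k|+\frac n{10}\Big).\tag{2}$$

For the rest of this section we fix rankings with these properties, so that only the weights are random. By (1), $X^\top X\succeq0.8n\,\mathrm{Id}$ and $\|X\|\le n$.

Let $P$ be the orthogonal projection onto the complement of the column space of $X$. For a ranking $\tau$, let
$$d(\tau)=n-\max_k|\tau\cap\sigma_k|$$
be its Hamming distance from the nearest true ranking. The following lemma is a quantitative statement of a kind familiar for random sign vectors [10] and sparse dictionaries [11].

**Lemma 3.2.** *Every ranking $\tau$ satisfies $\|Pa(\tau)\|^2\ge d(\tau)/2$.*

**Proof:** Let $\sigma_k$ be nearest to $\tau$, and put $d=d(\tau)$. The sets $S^+=\tau\setminus\sigma_k$ and $S^-=\sigma_k\setminus\tau$ have size $d$. The vector $z=a(\tau)-a(\sigma_k)$ satisfies $\|z\|^2=2d$ and $Pz=Pa(\tau)$.

Every true ranking meets $S^+$ in at most $n-d$ cells, and $S^-$ in at most $d$ cells. By (2),
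$$\|X^\top z\|^2\le\sum_l|S^+\cap\sigma_l|^2+\sum_l|S^-\cap\sigma_l|^2\le d(n-d)+d^2+\frac{nd}5=1.2nd .$$
Hence $\|z-Pz\|^2=z^\top X(X^\top X)^{-1}X^\top z\le1.5d$, and so $\|Pz\|^2\ge d/2$. ∎

### 3.3 Three Lemmas on Selecting Rows

The first lemma provides a small collection of well-conditioned sets of $K$ cells, one of which avoids most of any prescribed cost. Its proof uses volume sampling [12].

**Lemma 3.3.** *There is a collection $\mathcal R$ of at most $n^2+1$ sets of $K$ cells, depending only on $X$, with the following properties.*

1. *For every $R\in\mathcal R$, the matrix $X_R$ is invertible and $\|X_R^{-1}\|\le n^2$.*
2. *For every function $c\ge0$ on the cells, some $R\in\mathcal R$ satisfies $\sum_{u\in R}c(u)\le\frac{2L}n\sum_uc(u)$.*

**Proof:** Put $G=X^\top X$. Choose a set $R$ of $K$ cells with probability $\det(X_R)^2/\det G$. By the Cauchy–Binet formula these probabilities sum to one. If $v_u^\top$ is row $u$ of $X$, the same formula gives
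$$\Pr(u\in R)=1-\frac{\det(G-v_uv_u^\top)}{\det G}=v_u^\top G^{-1}v_u\le\frac L{0.8n}.$$

For invertible $X_R$, the quantity $\det(X_R)^2\|X_R^{-1}\|_F^2$ is the sum of the squared minors of $X_R$ of order $K-1$. Each such minor of $X$ arises from at most $n^2$ sets $R$. Applying Cauchy–Binet once more,
$$\mathbb E\|X_R^{-1}\|_F^2\le n^2\operatorname{tr}G^{-1}\le n^3 .$$

So the event $\|X_R^{-1}\|\le n^2$ has probability at least $1-1/n$. Conditioned on it, each cell belongs to $R$ with probability at most $2L/n$. The vector of these probabilities lies in $\mathbb R^{n^2}$ and is a convex combination of indicator vectors of sets with property 1. By Carathéodory's theorem, $n^2+1$ such sets suffice. Property 2 follows by averaging over them. ∎

The second lemma is the classical maximal volume argument [13].

**Lemma 3.4.** *Let $B$ have at most $n^2$ rows, and suppose $s_r(B)>0$. Then some set $T$ of $r$ rows satisfies $s_r(B_T)\ge s_r(B)/n^2$.*

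**Proof:** Let the columns of $W$ be the top $r$ right singular vectors of $B$. Choose $T$ to maximize $|\det(B_TW)|$. By Cramer's rule, $BW=AB_TW$ for a matrix $A$ with entries in $[-1,1]$. Since $r\le n^2$, we have $\|A\|\le n^2$. Hence $s_r(B)\le n^2s_r(B_TW)\le n^2s_r(B_T)$. ∎

**Lemma 3.5.** *Assume $H(\delta)$. If $Z\subseteq\mathbb R^K$ is a fixed subspace of codimension at least $r$, then*
$$\Pr\big(\operatorname{dist}(p,Z)\le n^{11}\delta\big)\le(n^{15}\delta)^r .$$

**Proof:** Let $B$ have $r$ orthonormal columns perpendicular to $Z$. Lemma 3.4 gives a set $T$ of $r$ coordinates with $s_r(B_T)\ge n^{-2}$. Condition on the weights outside $T$. The values of $p_T$ for which $\|B^\top p\|\le n^{11}\delta$ form a set of diameter at most $2n^{13}\delta$. So each of these $r$ independent weights must fall in a fixed interval of that length. This has probability at most $(2n^{14}\delta)^r$. ∎

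### 3.4 An Upper Bound Theorem for RSF

**Theorem 3.6.** *Let $K\le c_0n^2$, and assume $H(\delta)$ with $\delta\le n^{-1240L}$. With high probability, RSF outputs exactly $\sigma_1,\dots,\sigma_K$, and its weights satisfy $\|w/\kappa-p\|\le3\sqrt n\,\delta$.*

**Proof:** The true family with weights $\kappa p$ passes Step 2. So RSF stops with a regular family $\tau_1,\dots,\tau_{K'}$, where $K'\le K$. Replacing $w$ by $w/\kappa$, we have $\|Xp-Yw\|_\infty\le2\delta$.

*Step 1: Align the two families.* Match each $\tau_l$ with $d(\tau_l)\le n/3$ to its nearest true ranking. This matching is injective, because two of the $\tau_l$ differ on at least $0.8n$ items. Match the remaining $\tau_l$ injectively to unused true rankings.

Define an $n^2\times K$ matrix $E$ as follows. Column $k$ is $a(\tau_l)-a(\sigma_k)$ if $\tau_l$ is matched to $\sigma_k$, and it is zero if $\sigma_k$ is unmatched. Reindex $w$ by the matching, and pad it with zeros. Then
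$$\nu:=Xp-(X+E)w\quad\text{satisfies}\quad\|\nu\|\le2n\delta .\tag{3}$$
Put $D=\sum_ld(\tau_l)$. The entries of $E$ lie in $\{0,\pm1\}$, and $\mathrm{nnz}(E)\le6D$. Since both families are regular, each row of $E$ has at most $2L$ nonzero entries, and
$$\|E\|^2\le(\|\bar X\|+\|\bar Y\|)^2\le5n .$$
In Steps 2–4 we suppose that $D\ge1$.

*Step 2: Many wrong entries force a large rank.* By Lemma 3.2, $\|PE\|_F^2\ge D/2$. Let $r$ be the number of singular values of $PE$ that are at least $1/(2n)$. The squares of the other singular values sum to at most $K/(4n^2)\le D/4$. Therefore $5nr\ge D/4$, which gives
$$r\ge1\qquad\text{and}\qquad\mathrm{nnz}(E)\le120nr .$$

*Step 3: Keep only a few rows.* Apply Lemma 3.3 with $c(u)$ equal to the number of nonzero entries in row $u$ of $E$. We obtain $R\in\mathcal R$ with $\mathrm{nnz}(E_R)\le240Lr$. Define
$$F=\mathrm{Id}+X_R^{-1}E_R,\qquad B=E-XX_R^{-1}E_R .$$
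Since $PB=PE$, we have $s_r(B)\ge1/(2n)$. Lemma 3.4 gives a set $T$ of $r$ cells with $s_r(B_T)\ge1/(2n^3)$.

Let $E^0$ agree with $E$ on the rows in $R\cup T$ and vanish elsewhere. Then $\mathrm{nnz}(E^0)\le242Lr$. Given $X$, the triple $(R,T,E^0)$ determines $F$ and $B_T$. It therefore determines the subspace
$$Z=F(\ker B_T)\subseteq\mathbb R^K ,$$
whose codimension is at least $r$.

*Step 4: The weights lie close to $Z$.* Put $\nu'=X_R^{-1}\nu_R$, so that $\|\nu'\|\le2n^3\delta$. The rows of (3) in $R$ give $p=Fw+\nu'$. Substituting this into (3) gives $Bw=X\nu'-\nu$. Hence $\|B_Tw\|\le3n^4\delta$, and
$$\operatorname{dist}(w,\ker B_T)\le6n^7\delta .$$
Since $\|F\|\le1+n^2\sqrt{5n}\le n^3$, we conclude that
$$\operatorname{dist}(p,Z)\le6n^{10}\delta+2n^3\delta\le n^{11}\delta .\tag{4}$$

*Step 5: Count the triples.* For a given $r$, the number of possible triples $(R,T,E^0)$ is at most
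$$(n^2+1)\,n^{2r}\,(2n^4+1)^{242Lr}\le n^{1215Lr}.$$
The collection of these triples does not depend on $p$. By Lemma 3.5, the probability that (4) holds for some $r\ge1$ and some triple with $\operatorname{rank}B_T=r$ is at most
$$\sum_{r\ge1}\big(n^{1215L+15}\delta\big)^r=o(1).$$
Thus, with high probability, $D=0$ for every possible output of RSF.

*Step 6: Conclude.* If $D=0$, then $E=0$, and (3) gives $\|p-w\|\le2n\delta/\sqrt{0.8n}\le3\sqrt n\,\delta$. By $H(\delta)$, with high probability every $p_k$ exceeds $3\sqrt n\,\delta$. So no coordinate of $w$ is zero, and every true ranking is matched. ∎

## 4 Theoretical Results on Lower Bounds

In this section the weights are arbitrary, fixed, and known to the learner. By conditioning on its random choices, we may take the learner to be deterministic. We start with the global count that underlies the converse in [1].

**Proposition 4.1.** *A learner whose input takes at most $N$ values achieves $\beta$-recovery with probability at most $N\,K!\,e^{nK}n^{-\beta nK}$.*

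**Proof:** For a fixed ranking $\tau$ and a uniform ranking $\sigma$,
$$\mathbb E\,n^{|\tau\cap\sigma|}=\sum_{t=0}^n\frac{(n-1)^t}{t!}\le e^n .$$
By Markov's inequality, a fixed ordered list of $K$ rankings has total agreement at least $\beta nK$ with probability at most $e^{nK}n^{-\beta nK}$. Sum over the inputs and the orderings. ∎

A *$Q$-valued table* is a table $(\psi(I_u))_{u\in[n]^2}$, where $\psi$ is any fixed function on the subsets of $[K]$ that takes at most $Q$ values. Proposition 4.1 with $N=Q^{n^2}$ shows that
$$\text{if }Q\le n^{\mu/3},\text{ then }\tfrac12\text{-recovery from a }Q\text{-valued table has probability }o(1).\tag{5}$$

For $K=\Theta(n)$, this leaves room for recovery with $Q$ polynomial in $n$. The next theorem excludes exact recovery in that case.

**Theorem 4.2.** *Let $j=\lfloor\lambda/100\rfloor$, and suppose $j>\mu$. If $Q\le n^{j/4}$, then exact recovery from a $Q$-valued table has probability $o(1)$, uniformly in $\psi$ and in the learner.*

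**Proof:** Put $h=\lfloor\sqrt n\rfloor$, $g=\lceil n^{0.9}\rceil$ and $m=hgj$. The hypothesis gives $1\le j\le0.015\ln n$ and $n^{0.99}\le K<nj$.

An array $\phi\in[n]^{K\times h}$ assigns the members $\{k:\phi(k,i)=y\}$ to each cell $(i,y)$ with $i\le h$. Call $\phi$ *rich* if each row $i\le h$ has at least $g$ cells of load exactly $j$. Call a tuple of rankings rich if the array $\phi(k,i)=\sigma_k(i)$ is rich.

*The true rankings are rich with high probability.* Since $j/\mu\le x$, a given cell has load $j$ with probability at least
$$(\mu/j)^je^{-2\mu}\ge(2+x)^{-j}e^{-2j}\ge n^{-0.04}.$$
So the number of such cells in a row has mean at least $n^{0.96}$. It is a function of $K$ independent positions, each of which changes it by at most 2. By the bounded differences inequality, it is less than $g$ with probability at most $\exp(-n^{1.92}/(8K))$. A union bound over the $h$ rows proves the claim.

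*Classes of rich arrays.* In each row of a rich array, call the first $g$ cells of load $j$ *hidden*. Declare two rich arrays equivalent if they have the same hidden cells and the same members in every other cell.

The member sets in a row partition $[K]$. Within a class, the $gj$ indices left over in a row may be distributed in any way that gives $j$ of them to each hidden cell. So each class has
$$\Big(\frac{(gj)!}{(j!)^g}\Big)^h\ge(g/e)^m$$
arrays, and there are at most $n^{Kh}(e/g)^m$ classes.

*Counting the successes.* A rich tuple of rankings on which the learner succeeds is determined by the following data.

1. The class of its array.
2. The set of pairs $(k,y)$ such that $k$ is a member of a hidden cell in column $y$. This set has exactly $m$ elements, because rankings are injective. There are at most $\binom{Kn}m\le(eKn/m)^m$ choices.
3. The positions of the items $i>h$. Items 1 and 2 determine every set $\sigma_k([h])$, so there are $((n-h)!)^K$ choices.
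4. The entries of the table at the hidden cells, for which there are at most $Q^{m/j}$ choices.
5. An ordering of the learner's output, for which there are $K!$ choices.

Indeed, items 1, 3 and 4 determine the whole table, and hence the output.

We have $n^h(n-h)!/n!\le e^{h^2/n}\le e$. We also have $Kn/(gm)\le2n^{-0.3}$. Dividing the count by $(n!)^K$, the probability of being rich and being recovered is at most
$$K!\,e^K\big(2e^2n^{-0.3}Q^{1/j}\big)^m\le(eK)^K\big(2e^2n^{-0.05}\big)^m .$$
This tends to zero, because $m\ge n^{0.4}K/2$. ∎

**Corollary 4.3.** *If $\Lambda\ge600$ and $Q\le n^{\Lambda/500}$, then exact recovery from a $Q$-valued table has probability $o(1)$.*

**Proof:** With $j=\lfloor\lambda/100\rfloor$, we have $\Lambda\le101\max(\mu,j)+100$. Hence $Q\le n^{\max(\mu,j)/4}$. Apply (5) if $j\le\mu$, and Theorem 4.2 otherwise. ∎

## 5 Matching Bounds for the Three Kinds of Data

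**Theorem 5.1.** *There are absolute constants $c_0,c,C>0$ such that the following statements hold for $1\le K\le c_0n^2$, in each of the models (N), (I) and (S).*

1. *If $\rho\ge n^{C\Lambda}$, then exact recovery is possible with high probability. If $\Lambda\ge C$ and $\rho\le n^{c\Lambda}$, then every learner achieves it with probability $o(1)$.*
2. *The same holds for $0.99$-recovery, with $1+K/n$ in place of $\Lambda$.*

*In model (S), the conditions $\Lambda\ge C$ and $1+K/n\ge C$ can be dropped. For fixed $\varepsilon>0$ and $K\le(1-\varepsilon)n\ln n$, the upper bounds are attained in time $n^{O(\Lambda)}$ and $n^{O(1+K/n)}$ respectively.*

**Proof:** *Upper bounds.* We first check that each model provides $H(\delta)$, with high probability, once $\rho\ge n^8/\delta^2$.

- In (N), $\rho\ge1/\delta$ suffices.
- In (I), divide the weights and $M$ by $\rho$. If $\rho\ge1/\delta$, an interval of length $\delta$ has probability at most $2\delta$.
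- In (S), let $\hat M$ be $nK$ times the empirical distribution. Its conditional mean is $\kappa M$, where $\kappa=K/\sum_kp_k\ge1$. The empirical distribution has expected squared Euclidean error at most $1/\rho$. So $\|\hat M-\kappa M\|_\infty\le n^4/\sqrt\rho$ with high probability.

The upper bound in statement 1 now follows from Theorem 3.6. For $K\le(1-\varepsilon)n\ln n$ it also follows, with the stated running time, from Theorem 2.2 with $j=L$.

For statement 2, if $\mu\ge\frac12\ln n$, then $\Lambda\le4\mu$ and statement 1 applies. If $K\le(1-\varepsilon)n\ln n$, run FEA with $j=\lceil100(1+\mu)\rceil$. The overlaps $|\sigma_k\cap\sigma_l|$ for $k<l$ are pairwise independent, with mean and variance 1. By Chebyshev's inequality, with high probability
$$\sum_u|I_u|(|I_u|-1)=\sum_{k\ne l}|\sigma_k\cap\sigma_l|\le K^2+nK=(1+\mu)nK .$$
So the cells of load greater than $j$ have total load at most $nK/100$, and Theorem 2.2 gives $0.99$-recovery.

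*Lower bounds.* Condition on the weights. Each model reduces to a $Q$-valued table with $Q\le n^4\rho$.

- In (I), $M$ is itself such a table.
- In (N), let the adversary round $M$ to multiples of $1/\rho$.
- In (S), round $M$ to multiples of $1/(n^2\rho)$. The $\ell_1$ error is at most $1/\rho$, whereas $\sum_uM(u)\ge np_0$. So $\rho$ samples from the normalized rounded table are within total variation distance $O(1/n)$ of the true data.

Corollary 4.3 now rules out exact recovery when $\Lambda\ge4000$ and $\rho\le n^{\Lambda/1000}$. Statement (5) rules out $0.99$-recovery when $\mu\ge48$ and $\rho\le n^{\mu/4}$.

Finally, in (S) with $\rho\le\sqrt n$, the input takes at most $n^{2\sqrt n}$ values. Proposition 4.1 then rules out $\frac12$-recovery for every $K$. Taking $c\le1/(2C)$ removes the extra conditions. ∎

In particular, for $n\ln n\le K\le c_0n^2$, the least resolution in model (I) satisfies $K=\Theta(n\ln\rho/\ln n)$. This is the order of the converse in [1]. For $K=\Theta(n)$, that converse allows a polynomial $\rho$, while the true requirement is $n^{\Theta(\ln n/\ln\ln n)}$.

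In one range we can also determine the constant in the exponent.

**Corollary 5.2.** *Fix $\varepsilon,\eta\in(0,1)$. Suppose $K/n\to\infty$ and $K\le(1-\varepsilon)n\ln n$, and consider model (N) or (I). If $\rho\ge n^{(1+\eta)K/n}$, then FEA achieves $(1-o(1))$-recovery with high probability. If $\rho\le n^{(1-\eta)K/n}$, then every learner achieves $(1-\eta/2)$-recovery with probability $o(1)$.*

**Proof:** For the first claim take $j=\lceil(1+\eta/2)\mu\rceil$. Then $n^6(K+1)^j\le\rho$, so Theorem 2.2 applies. By Chebyshev's inequality, a given cell of $\sigma_k$ has load greater than $j$ with probability $O(1/(\eta^2\mu))=o(1)$. Markov's inequality gives the claim. For the second claim, apply Proposition 4.1 with $N=(n^4\rho)^{n^2}\le n^{(1-3\eta/4)nK}$. ∎

## 6 Conclusion

We have determined, up to a constant factor in the exponent, how much precision and how many samples are needed to recover a random sparse ranking distribution from first-order marginals. Exact recovery is governed by the most crowded cells, and approximate recovery by the average cell.

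Three questions remain. The first is to find the best constants in Theorem 5.1, which we have not tried to optimize. The second is whether resolution $n^{O(K/n)}$ can be combined with running time $n^{O(K/n)}$ when $K$ is much larger than $n\ln n$. The third is to obtain matching bounds at finite precision for higher-order marginals and for pairwise comparisons.

## Appendix A: Proofs About Random Rankings

Lemma 3.1 follows from Lemma 2.1 and the two propositions below. We fix $c_0\le1/4000$ so small that the bound in Proposition A.1 is at most $0.19n$ for large $n$.

**Proposition A.1.** *There is an absolute constant $C_1$ such that, for $K\le n^2$, with high probability*
$$\|\bar X^\top\bar X-(n-1)\mathrm{Id}\|\le C_1\sqrt{K+n\ln n}.$$

**Proof:** For a matrix $A$, let $\Delta(A)$ be $A^\top A$ with its diagonal replaced by zeros. The matrix to be bounded is $\Delta(\bar X)$. Let $t=2\lceil\ln n\rceil$.

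*Reduction to independent entries.* Let $\xi$ be an $n\times n$ matrix of independent Bernoulli$(1/n)$ variables. Call an entry equal to 1 *isolated* if it is the only such entry in its row and in its column. Choose $\sigma$ uniformly among the rankings that contain all the isolated entries.

The law of $(\xi,\sigma)$ is invariant under permutations of the rows and of the columns. Hence $\sigma$ is uniform, and $\mathbb E[\xi(u)\mid\sigma]$ takes one constant value $\alpha$ on the cells of $\sigma$ and another constant value elsewhere. The expected sum of $\xi$ is $n$, and the expected number of isolated entries is $n(1-1/n)^{2n-2}\ge e^{-2}n$. Therefore $\alpha\ge e^{-2}$, and
$$\mathbb E\Big[\xi-\tfrac1n\mathbf 1\,\Big|\,\sigma\Big]=\gamma\,\bar a(\sigma),\qquad\gamma=\frac{n\alpha-1}{n-1}\ge\frac18 .$$

Apply this coupling independently to each $\sigma_k$, and let $\Xi$ be the resulting $n^2\times K$ matrix of centered Bernoulli variables. Then $\mathbb E[\Delta(\Xi)\mid\sigma_1,\dots,\sigma_K]=\gamma^2\Delta(\bar X)$. By Jensen's inequality,
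$$\mathbb E\|\Delta(\bar X)\|^t\le64^t\,\mathbb E\operatorname{tr}\Delta(\Xi)^t .$$

*Comparison with a dense matrix.* We use the method of Bandeira and van Handel [14]. Let $W$ have $n+t$ rows and $\lceil\mu\rceil+t$ columns. Its entries are independent, equal to $2$ with probability $1/3$ and to $-1$ otherwise. They have mean zero and variance 2, and all their moments of order at least two are at least 1.

Expand the trace of $\Delta(\Xi)^t$ over closed walks $k_1,u_1,k_2,\dots,k_t,u_t,k_1$ in which consecutive $k$'s differ. Group the walks by their pattern of equalities, and do the same for $W$. A pattern that uses some edge exactly once contributes zero in both cases.

Consider any other pattern, with $b$ distinct columns and $b'$ distinct rows. It has at least $b+b'-1$ distinct edges. Every moment of order at least two of an entry of $\Xi$ has absolute value at most $1/n$. So the contribution of the pattern for $\Xi$ is at most
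$$K^bn^{2b'}n^{-(b+b'-1)}=n\,\mu^bn^{b'} .$$
Since $b,b'\le t$, its contribution for $W$ is at least $\mu^bn^{b'}$. Therefore
$$\mathbb E\operatorname{tr}\Delta(\Xi)^t\le n\,\mathbb E\operatorname{tr}\Delta(W)^t\le2n^2\,\mathbb E\|\Delta(W)\|^t .$$

We now use the standard bound for matrices with independent isotropic sub-Gaussian rows [15, Theorem 4.6.1 and its proof]. For an $N\times d$ matrix with entries as in $W$, and any $s\ge0$, it gives
$$\|W^\top W-2N\,\mathrm{Id}\|\le C_2\big(\sqrt N(\sqrt d+s)+(\sqrt d+s)^2\big)$$
with probability at least $1-2e^{-s^2}$, where $C_2$ is absolute. Removing the diagonal at most doubles the norm. Integrating the tail and using $\mu\le n$, we get
$$(\mathbb E\|\Delta(W)\|^t)^{1/t}=O\big(\sqrt{n(\mu+t)}\big).$$
Since $(2n^2)^{1/t}=O(1)$, Markov's inequality finishes the proof. ∎

**Proposition A.2.** *If $K\le n^2/4000$, then with high probability (2) holds for every partial ranking $S$.*

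**Proof:** Put $\theta=n^{2/3}$. For a partial ranking $S$ of size $d\ge1$, let $Z_k=|S\cap\sigma_k|$.

*Small overlaps.* For each integer $s\ge1$,
$$\Pr(Z_k\ge s)\le\binom ds\frac{(n-s)!}{n!}\le\frac d{n\,s!}.$$
Since $\sum_ss^2e^s/s!<154$, we obtain $\mathbb E[Z_k^2e^{Z_k}]\le154d/n$.

Let $U_k=Z_k^2\,\mathbf 1[Z_k\le\theta]$. Then $U_k/\theta\le Z_k$. The inequality $e^y\le1+ye^y$ gives $\mathbb E\,e^{U_k/\theta}\le\exp(154d/(n\theta))$. By independence,
$$\Pr\Big(\sum_kU_k\ge154\mu d+3\theta d\ln n\Big)\le n^{-3d}.$$
There are at most $n^{2d}$ partial rankings of size $d$. So with high probability $\sum_kU_k\le nd/20$ for all $S$.

*Large overlaps.* By Lemma 2.1 and inclusion–exclusion, any $b$ of the numbers $Z_k$ sum to at most $d+b^2\ln n$. If $\lceil2n^{1/3}\rceil$ of them exceeded $\theta$, their sum would exceed $2n$, which contradicts this bound.

Now let $b$ be the number of $Z_k$ that exceed $\theta$, and let $A$ be their sum. Then $b\le2n^{1/3}$ and $b\le A/\theta$. Hence
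$$A\le d+(2n^{-1/3}\ln n)A,$$
so $A\le1.05d$. The large overlaps therefore contribute at most
$$1.05\,d\max_kZ_k\le d\max_kZ_k+nd/20$$
to $\sum_kZ_k^2$. Adding the two contributions gives (2). ∎
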